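# Which Sets Are Unsafe Sets? A Universal Game for Hamilton-Jacobi Reachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Hamilton-Jacobi Reachability, the states from which a non-anticipative disturbance can force failure form a sublevel set of a value function, provided that the disturbance's velocity sets are convex and the set of failing trajectories is closed. We determine which sets can occur when either hypothesis is dropped. For finite-horizon games with Borel, or even projective, failure sets, the cross-sections of unsafe sets are exactly the winning sets of certain discrete games of transfinite length. For each $k$, all such subsets of $\mathbb R^k$ are cross-sections of the unsafe set of a single bilinear game with a half-space obstacle and one two-valued disturbance input. The same holds for a single bilinear game with convex input sets and a closed half-space target. The safe sets of these games lie beyond the projective hierarchy.

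## I. Introduction

Hamilton-Jacobi Reachability (HJR) certifies safety by means of a differential game [1]. A state is unsafe if the disturbance has a non-anticipative strategy that forces failure against every control signal. In practice, the unsafe states are read off a value function.

Hirsch, McEneaney, Fisac, Tomlin and Herbert [2] justified this step under two hypotheses that are often omitted: convexity of the disturbance's velocity sets, and closedness of the set of failing trajectories. For each hypothesis they gave a game that violates it, in which the zero level set contains both safe and unsafe states.

How, then, can the zero level set be divided between the players? One might hope that a second value function breaks the tie, at least for simple dynamics. We answer the question by 1) characterizing the cross-sections of unsafe sets for finite-horizon games with projective failure sets, 2) showing that one bilinear game, violating only one of the two hypotheses, produces all cross-sections of a given dimension, and 3) deducing that no countable family of Borel functions, read through a Borel rule, identifies the winner of this game.

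The positive theory rests on compactness [2]–[4]. Without compactness, Serkov [5], extending work of Chentsov, describes the greatest non-anticipative multiselection by a transfinite iteration on multifunctions. That description does not say which winning sets occur. Ibragimov, Khoussainov and Pauly [6] prove $\Pi^0_2$-completeness of the outcome of pursuit games under given computable strategies. Bollobás, Leader and Walters [7] construct continuous-time games in metric spaces that neither player can win. We know of no earlier characterization of the winning sets of differential games of kind.

Our characterization uses a variant of the games of continuously coded length studied by Steel [8] and Neeman [9]. The upper bound adapts the "least consistent guess" of Hardin and Taylor [10]. The main part of the lower bound runs a transfinite game inside a polynomial system in unit time. The two counterexamples of [2] then serve as a test for a strict inequality.

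The dimensions of our systems are large, and we do not estimate them. The results do not affect states at which the value is nonzero. We work in ZFC.

## II. Setup

We consider a system

$$\dot{\mathbf x}(s)=f(\mathbf x(s),\mathbf a(s),\mathbf b(s)),\qquad s\in[0,T],$$

with $f:\mathbb R^n\times\mathcal A\times\mathcal B\to\mathbb R^n$, together with a failure set $\mathbb F\subseteq C([0,T];\mathbb R^n)$. We call these data a *game* if the following hold.

**Assumption 1.** The sets $\mathcal A\subseteq\mathbb R^p$ and $\mathcal B\subseteq\mathbb R^q$ are nonempty and compact. The function $f$ is continuous. Uniformly in the inputs, it is locally Lipschitz and of at most linear growth in $x$.

**Assumption 2.** The set $\mathbb F$ is projective.

The projective sets are those obtained from Borel subsets of Polish spaces by finitely many projections and complementations. They are closed under Borel preimages and under quantification over Polish spaces [11, §37].

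The two further hypotheses of [2], which we do not assume, are:

- **(Cvx)** Each set $f(x,a,\mathcal B)$ is convex.
- **(Cl)** The set $\mathbb F$ is closed.

### A. Signals, strategies, and trajectories

Let $\mathfrak A$ and $\mathfrak B$ be the sets of measurable signals with values in $\mathcal A$ and $\mathcal B$, identified when equal a.e. They are Polish spaces in the $L^1$ metric. By Grönwall's inequality, the trajectory $\mathbf x_x^{\mathbf a,\mathbf b}$ starting at $x$ depends continuously on $(x,\mathbf a,\mathbf b)$.

Write $\mathbf a\wedge\mathbf a'$ for the largest $s\le T$ such that the two signals agree a.e. on $[0,s]$. This function is upper semicontinuous. A *strategy* for the disturbance is a map $\gamma:\mathfrak A\to\mathfrak B$ that is non-anticipative:

$$\gamma[\mathbf a]\wedge\gamma[\mathbf a']\ \ge\ \mathbf a\wedge\mathbf a'.$$

Strategies for the controller are defined symmetrically.

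### B. Description of the game

The disturbance wins a play if the trajectory lies in $\mathbb F$, and otherwise the controller wins. A player *can win* if that player has a strategy that wins against every signal of the opponent. As in [2], the unsafe and safe sets are

$$\mathcal G=\{x\mid \exists\gamma\ \forall\mathbf a:\ \mathbf x_x^{\mathbf a,\gamma[\mathbf a]}\in\mathbb F\},\qquad \mathcal L=\mathbb R^n\setminus\mathcal G.$$

A *cross-section* of $\mathcal G$ is a set $\{y\in\mathbb R^k\mid(y,e)\in\mathcal G\}$ with $e\in\mathbb R^{n-k}$.

### C. Description of the long game

The long game is played in rounds indexed by ordinals. In round $\xi$, player I chooses $u_\xi\in[0,1]$, player II replies with $w_\xi\in[0,1]$, and I then spends a *label* $n_\xi\in\mathbb N=\{1,2,\dots\}$ that has not been used before.

A *position* is thus a sequence $\mathsf p=(u_\xi,w_\xi,n_\xi)_{\xi<\theta}$ with distinct labels. Its length $\theta$ may be any countable ordinal. We identify $\mathsf p$ with a point of

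$$\mathcal Z=\{0,1\}^{\mathbb N\times\mathbb N}\times([0,1]^2)^{\mathbb N}$$

by listing the relation $\{(n_\xi,n_\eta)\mid\xi\le\eta\}$ and the pair of moves carrying each label. Unused labels carry $(0,0)$.

A strategy for II is a map $\sigma:(\mathsf p,u)\mapsto w$. A position *follows* $\sigma$ if $w_\xi=\sigma(\mathsf p|_\xi,u_\xi)$ for all $\xi<\theta$. For $W\subseteq\mathbb R^k\times\mathcal Z$, put

$$\operatorname{Win}(W)=\{y\mid \exists\sigma:\ (y,\mathsf p)\in W\text{ for every position }\mathsf p\text{ following }\sigma\}.$$

**Definition 1.** A *long-game set* is a set $\operatorname{Win}(W)$ with $W$ Borel.

## III. Universality Theorem

We call a system *bilinear* if it has the form

$$\dot x=\Big(M_0+\sum_{i=1}^p a_iM_i+\sum_{j=1}^q b_jN_j\Big)x \tag{1}$$

with strictly lower triangular rational matrices. A *half-space* is a set $\mathcal H=\{x\mid\ell\cdot x\le0\}$ with $\ell$ a nonzero rational vector.

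**Theorem 1.** *For each $k\ge1$ there are two games with bilinear dynamics:*

- *an obstacle game $\mathsf O_k$, with $\mathcal A=[-1,1]^p$ and $\mathcal B=[-1,1]^{q-1}\times\{-1,1\}$, in which the controller must avoid a half-space at all times;*
- *a target game $\mathsf T_k$, with $\mathcal A$ and $\mathcal B$ cubes, in which the controller must reach a half-space at some time.*

*They can be chosen so that the following are equivalent for every $S\subseteq\mathbb R^k$.*

*(a) $S$ is a long-game set.*

*(b) $S$ is the preimage, under a Borel map, of the unsafe set of some game satisfying Assumptions 1 and 2.*

*(c) $S$ is a cross-section of the unsafe set of $\mathsf O_k$.*

*(d) $S$ is a cross-section of the unsafe set of $\mathsf T_k$.*

The two games do not depend on $S$. Only the real vector $e$ that fixes the cross-section does. Every projective set $S$ satisfies (b): take $f=0$ and $\mathbb F=\{\mathbf x\mid\mathbf x(0)\in S\}$.

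### A. Interpretation in obstacle avoidance

The game $\mathsf O_k$ satisfies (Cl). Its value function

$$v(x)=\inf_\gamma\sup_{\mathbf a}\min_s\tanh\big(\ell\cdot\mathbf x_x^{\mathbf a,\gamma[\mathbf a]}(s)\big)$$

is continuous, and

$$\{v<0\}\subseteq\mathcal G\subseteq\{v\le0\}. \tag{2}$$

If the two-valued input were relaxed to $[-1,1]$, the unsafe set would be closed by [2, Theorem 1]. As it stands, its cross-sections include the unsafe set of every game in $\mathbb R^k$, whatever the dynamics and the path-dependent failure set.

### B. Interpretation in goal reaching

The game $\mathsf T_k$ satisfies (Cvx), and is convex for the controller as well. The inclusions (2) hold for the payoff $\max_s\tanh(-\ell\cdot\mathbf x(s))$. With the open half-space as target, the unsafe set would again be closed. By Theorem 1, the two defects identified in [2] generate exactly the same sets.

## IV. Issues with Repairing the Level Set Theorem

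### A. Lack of a dual game

One might try to certify safety by the existence of a winning strategy in some other game.

**Corollary 1.** *The safe sets of $\mathsf O_k$ and $\mathsf T_k$ are not Borel preimages of the unsafe set of any game satisfying Assumptions 1 and 2.*

*Proof.* Suppose that one of them, $\mathcal L\subseteq\mathbb R^n$, is such a preimage. Take a Borel surjection $e:\mathbb R^k\to\mathbb R^{n-k}$. Then $S=\{y\mid(y,e(y))\in\mathcal L\}$ satisfies (b). Hence $S=\{y\mid(y,e(y_0))\in\mathcal G\}$ for some $y_0$. Taking $y=y_0$ gives a contradiction. ∎

The class of games is invariant under exchanging the players. The corollary therefore also excludes certification by controller strategies in an auxiliary game.

### B. Lack of a level set formula

**Corollary 2.** *For $\mathsf O_k$ and $\mathsf T_k$, none of the sets $\mathcal L$, $\mathcal G$ and $\mathcal G\cap\{v=0\}$ is projective. In particular, there are no Borel functions $v_1,v_2,\dots$ and projective set $B\subseteq\mathbb R^{\mathbb N}$ such that*

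$$\mathcal G=\{x\mid(v_1(x),v_2(x),\dots)\in B\}.$$

*Proof.* Every projective set is an unsafe set, so $\mathcal L$ is not projective by Corollary 1. The rest follows from (2) and the closure properties of projective sets. ∎

### C. Lack of a safe controller

The construction also yields a bilinear obstacle game, with input sets of the same form as in $\mathsf O_k$, that has a safe state from which the controller cannot win.

Consider first scalar inputs in $[-1,1]$ on $[0,1]$. A player *stops at* $s$ if that player's input is $1$ before $s$ and $-1$ afterwards. Let $s_a$ be the controller's stopping time if it exists and lies in $\{\frac12,\frac14,\frac16,\dots\}$, and let $s_a=\infty$ otherwise. Define $s_b$ in the same way for the disturbance, using $\{1,\frac13,\frac15,\dots\}$. The disturbance wins if $s_b<s_a$.

A winning strategy for either player must stop at an admissible time against the constant input $1$. The opponent can instead stop at a smaller admissible time. By non-anticipativity the strategy has not stopped earlier, and ties are impossible, so it loses. Thus neither player can win.

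By (3) below, this is an elementary game in the sense of Definition 2. Lemma 4, with the disturbance as seeker and $I=\{-1,1\}$, turns it into the required obstacle game.

## V. Proof of Main Theorem

We pass from games to long games, from long games to polynomial games with a projective terminal condition, and from these to bilinear games. Fix an enumeration $t_1,t_2,\dots$ of the rationals. We use freely that uncountable standard Borel spaces are Borel isomorphic.

### A. From games to long games

**Lemma 1.** *Let $\mathcal G$ be the unsafe set of a game, and let $\varphi:\mathbb R^k\to\mathbb R^n$ be Borel. Then $\varphi^{-1}(\mathcal G)=\operatorname{Win}(W)$ for a projective $W$. If $\mathbb F$ is Borel, then $W$ can be taken Borel.*

*Proof.* Fix Borel surjections $u\mapsto\mathbf a^u$ and $w\mapsto\mathbf b^w$ from $[0,1]$ onto $\mathfrak A$ and $\mathfrak B$. Let $W$ require that, for all pairs $(u,w)$ and $(u',w')$ carrying used labels,

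$$\mathbf x_{\varphi(y)}^{\mathbf a^u,\mathbf b^w}\in\mathbb F,\qquad \mathbf b^w\wedge\mathbf b^{w'}\ge\mathbf a^u\wedge\mathbf a^{u'}.$$

This set has the stated complexity. If $\gamma$ wins from $\varphi(y)$, then II wins by answering $u$ with some $w$ such that $\mathbf b^w=\gamma[\mathbf a^u]$.

Conversely, let $\sigma$ witness $y\in\operatorname{Win}(W)$, and fix a well-ordering of $[0,1]$. Given $\mathbf a$, we build a position following $\sigma$. Start from $s_0=0$. While $s_\xi<T$:

- let $u_\xi$ be the first $u$ in the well-ordering with $\mathbf a^u\wedge\mathbf a>s_\xi$;
- let $w_\xi$ be the reply of $\sigma$;
- put $s_{\xi+1}=\mathbf a^{u_\xi}\wedge\mathbf a$ and $n_\xi=1+\min\{j\mid s_\xi<t_j<s_{\xi+1}\}$.

At limit ordinals take the supremum of the earlier times. The intervals $(s_\xi,s_{\xi+1})$ are disjoint, so the labels are distinct and $s_\theta=T$ for some countable $\theta$. Play one more round, with label $1$ and with the first $u$ such that $\mathbf a^u=\mathbf a$. If $w$ is the reply, set $\gamma[\mathbf a]=\mathbf b^w$. By the definition of $W$, the resulting trajectory lies in $\mathbb F$, and $\gamma[\mathbf a]\wedge\mathbf b^{w_\xi}\ge s_{\xi+1}$ for all $\xi<\theta$.

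It remains to check non-anticipativity. Let $s=\mathbf a\wedge\mathbf a'>0$. We claim that whenever $s_\xi<s$, the constructions for $\mathbf a$ and $\mathbf a'$ have the same first $\xi$ rounds and the same $s_\xi$. If this holds at $\xi$, they select the same $u_\xi$, and hence the same $w_\xi$. If also $s_{\xi+1}<s$, they obtain the same $s_{\xi+1}$ and the same label. Limit stages are immediate, so the claim follows by induction.

Consequently, whenever $s_\xi<s$, both $\gamma[\mathbf a]$ and $\gamma[\mathbf a']$ agree with $\mathbf b^{w_\xi}$ up to time $\min(s,s_{\xi+1})$. These times have supremum $s$. ∎

*Remark 1.* The proof needs II to reply before seeing the label, because the label depends on the future of $\mathbf a$. The simulation below must respect this order of moves.

### B. From long games to elementary games

A system is *triangular* if each $\dot x_i$ is a rational polynomial in $x_1,\dots,x_{i-1}$ and the inputs, of total degree at most one in the inputs.

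**Definition 2.** An *elementary game* consists of a triangular system on $[0,1]$, started at $0$ with all inputs in $[-1,1]$, and a projective condition on $(y,\mathbf x(1))$ that names the winner. The parameter $y\in\mathbb R^k$ does not enter the dynamics.

We will use the following fact. For measurable $g:[0,1]\to[0,1]$ with $s=\int_0^1g$,

$$\int_0^1\tau g(\tau)\,d\tau=\frac{s^2}2\iff g=1_{[0,s]}\ \text{a.e.} \tag{3}$$

Indeed, the difference of the two sides of the equation is the integral of the nonnegative function $(\tau-s)(g-1_{[0,s]})$.

**Lemma 2.** *For each projective $W\subseteq\mathbb R^k\times\mathcal Z$ there is an elementary game that the disturbance can win if and only if $y\in\operatorname{Win}(W)$.*

The disturbance will divide time into slots. In each slot it displays a move of I and a reply, and then stores both in the digits of one coordinate. After the reply is displayed, the controller can force the slot to end as early as desired. The controller enforces these rules by copying the state at a time of its choice.

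*Proof.* **Step 1: the system.** Take

$$\dot\tau=1,\qquad \dot V_1=a_1,\qquad \dot V_2=a_2,$$

$$\dot m=(V_1,\ \tau V_1,\ V_1^2,\ V_2,\ \tau V_2,\ \tau^2V_2),$$

$$\ddot H=b_1,\qquad \ddot K=b_2,\qquad \ddot X=b_3.$$

Call $D=(\tau,m,H,K,X)$ the *display*. With $g=(1+a_3)/2$, add coordinates $\widetilde D$ with $\dot{\widetilde D}=g\dot D$, and one coordinate with derivative $\tau g$. Since $\dot D$ contains no inputs, the system is triangular.

Say that the controller *holds* $u$ on $[s_0,s]$ if $a_1=u$ a.e. there. Say that it *rings* on $[s_0,s]$ if $a_2=-1$ a.e. on the first half and $a_2=1$ a.e. on the second half. These properties are equivalent, respectively, to

$$\min_{\kappa\in\mathbb R}\int_{s_0}^s(V_1-u\tau-\kappa)^2\,d\tau=0,\qquad -\int_{s_0}^s\phi'V_2\,d\tau=\int_{s_0}^s|\phi|\,d\tau,$$

where $\phi(\tau)=(\tau-s_0)(2\tau-s_0-s)(s-\tau)$. For the second equivalence, integrate by parts. Both are therefore Borel tests on $(s_0,m(s_0),s,m(s),u)$.

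**Step 2: codes.** Choose smooth functions $\psi,\vartheta$ on $[0,1]$ such that:

- $\psi(r)=r^2$ on $[0,\frac34]$, $\psi>0$ on $(0,1)$, and $\psi(1)=\psi'(1)=0$;
- $\vartheta=0$ on $[0,\frac12]$ and $\vartheta=1$ on $[\frac34,1]$.

Fix $c>0$ with $c|\psi''|\le1$ and $c|\vartheta''|\le1$. Let $\mathcal C\subseteq[0,1]$ be the ternary Cantor set, and fix a Borel injection $\langle\cdot\rangle:\mathbb R^{10}\to\mathcal C$.

A *record* is a tuple $R=(s_0,s_1,u,w)\in[0,1]^4$ with $s_0<s_1$. Writing $L=s_1-s_0$, put

$$H_R(s)=cL^2\,\psi\big((s-s_0)/L\big),\qquad s_0\le s\le s_1.$$

Choose disjoint infinite sets $J_j\subseteq\mathbb N$ with $\min J_j>j$. Let $\mathcal C_j$ consist of the sums $\sum_{i\in J}2\cdot3^{-i}$ with $\emptyset\ne J\subseteq J_j$. Let $j(R)$ be the least $j$ with $s_0<t_j<s_1$ and $3^{-j}\le cL^2$. Fix a Borel injection $R\mapsto[R]$ with $[R]\in\mathcal C_{j(R)}$.

Then $0<[R]\le cL^2$. Records with disjoint intervals $(s_0,s_1)$ have distinct indices $j(R)$. For a family of such records, the sum $\sum[R]$ therefore lies in $\mathcal C$ and determines the family.

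**Step 3: the winning condition.** A display $(s,m,H,K,X)$ is *legal* in two cases. The first is that $H=0$ and $X\in\mathcal C$. The second is that $H>0$ and $K/H=\langle s_0,m_0,X_0,u,w\rangle$, where $0\le s_0<s$, $u,w\in[0,1]$, and the following hold.

- **(L1)** $|m-m_0|_\infty\le s-s_0$ and $|X-X_0|\le s-s_0$.
- **(L2)** Either $H=c(s-s_0)^2$, or some record $R=(s_0,s_1,u,w)$ with $s_1>s$ satisfies $X-X_0=[R]$ and $H=H_R(s)$.
- **(L3)** The tests of Step 1, applied to $(s_0,m_0,s,m)$, report neither ringing nor the holding of a value in $[0,1]\setminus\{u\}$.

We call $(s_0,m_0,X_0,u,w)$ the *header*.

A *transcript* is a family of records whose intervals $[s_0,s_1)$ partition $[0,1)$. It is well ordered by time, since the limit of a strictly decreasing sequence of left endpoints could lie in none of the intervals. A well-ordered sequence of records *spells* the position $(u_\xi,w_\xi,n_\xi)_{\xi<\theta}$ if it consists of $\theta$ consecutive pairs, where in the $\xi$th pair the first record has $(u,w)=(u_\xi,w_\xi)$ and the second has $u=1/n_\xi$. A transcript is *good* if $(y,\mathsf p)\in W$ for every position $\mathsf p$ spelled by an initial segment.

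The disturbance wins if $g$ is not a.e. of the form $1_{[0,s]}$. If $g=1_{[0,s]}$, then $\widetilde D(1)=D(s)$. In that case the disturbance wins if $D(s)$ is legal and, when $s=1$, also

$$H(1)=0\quad\text{and}\quad X(1)=\textstyle\sum[R]\ \text{ over some good transcript.} \tag{4}$$

By (3), this is a condition on $y$ and the final state. It is projective, because it is built from $W$ and Borel relations by quantifying over countable sequences of reals.

**Step 4: a strategy for II gives a strategy for the disturbance.** Let $\sigma$ witness $y\in\operatorname{Win}(W)$. The disturbance ignores $a_3$ and builds a transcript by transfinite recursion.

Suppose that the records so far cover $[0,s_0)$, with $s_0<1$. Suppose also that at $s_0$ we have $H=K=\dot H=\dot K=\dot X=0$, and that $X(s_0)$ is the sum of their codes. Define the next record $R$ as follows.

- Let $u$ be the value in $[0,1]$ that the controller holds on some interval $[s_0,s]$ with $s>s_0$, or $0$ if there is none.
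- If the earlier records spell a position $\mathsf p$, let $w=\sigma(\mathsf p,u)$. Otherwise let $w=0$.
- Let $h\le1-s_0$ be maximal with $a_2=-1$ a.e. on $[s_0,s_0+h]$. Put $s_1=\min(s_0+2h,1)$ if $h>0$, and $s_1=1$ if $h=0$.

On $[s_0,s_1]$ the disturbance produces

$$H=H_R,\qquad K=\langle s_0,m(s_0),X(s_0),u,w\rangle H,\qquad X=X(s_0)+[R]\,\vartheta\big((s-s_0)/L\big).$$

All three accelerations lie in $[-1,1]$. The induction hypothesis holds again at $s_1$, and it passes to limits by continuity. The recursion thus ends with a transcript. Every position spelled by an initial segment follows $\sigma$, so (4) holds.

The display is legal at endpoints of the intervals, where $H=0$. Inside an interval, (L1) follows from the bounds on $\dot m$ and $\ddot X$. The first alternative of (L2) holds on the first three quarters, and the second on the last quarter. For (L3), any held value in $[0,1]$ equals $u$, and ringing on $[s_0,s]$ would give $s=s_0+2h=s_1$.

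To check non-anticipativity, let two controls agree up to time $s$. Consider a stage that begins at $s_0<s$ with identical pasts. The headers coincide. If the endpoints $s_1$ coincide, so does the whole stage. Otherwise both values of $h$ are at least $s-s_0$, and the shorter of the two intervals has length at least $2(s-s_0)$. Then $[s_0,s]$ lies in the first half of both intervals, where $H,K,X$ do not depend on $s_1$. By induction the two responses agree up to $s$.

**Step 5: the structure of winning plays.** Now let $\gamma$ be a winning strategy, and consider a control with $a_3\equiv1$. Then (4) holds. Switching $a_3$ to $-1$ at time $s$ does not change $D(s)$, so $D(s)$ is legal for every $s$.

Call a component $(\alpha,\beta)$ of $\{H>0\}$ a *slot*. On a slot, $K/H$ is continuous with values in $\mathcal C$, so the header is constant. We claim that

$$s_0=\alpha,\qquad m_0=m(\alpha),\qquad X(\beta)-X(\alpha)=[(\alpha,\beta,u,w)]. \tag{5}$$

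On any subinterval where $H\ne c(s-s_0)^2$, the function $X-X_0$ is continuous with values in $\mathcal C$. There the record $R$ in (L2) is constant and $H=H_R$.

Legality gives $s_0\le\alpha$. If $s_0<\alpha$, the preceding observation applies near $\alpha$ and gives $0=H(\alpha)=H_R(\alpha)>0$. Hence $s_0=\alpha$, and (L1) gives $m_0=m(\alpha)$ and $X_0=X(\alpha)$. The observation also applies near $\beta$. It gives $H_R(\beta)=0$, so $s_1=\beta$ and $X(\beta)-X_0=[R]$. This proves (5).

The $C^1$ function $X$ maps $\{H=0\}$ into a null set, so $\dot X=0$ a.e. on $\{H=0\}$. Thus $X(1)$ is the sum of the codes in (5). By (4) and Step 2, the records of the actual slots form a good transcript. In particular, a slot starts at every time $s<1$ with $H(s)=0$.

**Step 6: a strategy for the disturbance gives a strategy for II.** We define $\sigma$ by recursion on the length of positions. To each position $\mathsf p$ following $\sigma$ we attach a control on an interval $[0,s_{\mathsf p}]$, with $a_3\equiv1$, extending the controls attached to its initial segments. Against $\gamma$, we require that $H(s_{\mathsf p})=0$, that the slots before $s_{\mathsf p}$ spell $\mathsf p$, and that

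$$s_{\mathsf p}\le2\sum_\xi4^{-n_\xi}\le\tfrac23. \tag{6}$$

The empty position has $s_{\mathsf p}=0$. At limits we take unions, and the requirements persist by continuity.

Suppose that I plays $u$ at $\mathsf p$. Continue the control provisionally by $(a_1,a_2)=(u,-1)$. A slot starts at $s_{\mathsf p}$. By (L3) and (5), its header contains the value $u$ and some reply $w$. Define $\sigma(\mathsf p,u)=w$.

Suppose that I then spends the label $n$. Switch $a_2$ to $1$ at time $s_{\mathsf p}+4^{-n}/2$. By non-anticipativity the header is unchanged. The controller now rings on $[s_{\mathsf p},s_{\mathsf p}+4^{-n}]$, so by (L3) the slot has length at most $4^{-n}$. Keep the control up to the end of this slot, and repeat the procedure once with $1/n$ in place of $u$. The two new slots spell the new round, and (6) is preserved.

Define $\sigma$ arbitrarily at all other positions. Every position following $\sigma$ is spelled by an initial segment of a good transcript. Hence $y\in\operatorname{Win}(W)$. ∎

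### C. From elementary games to bilinear games

We now call one player the *seeker* and the other the *avoider*. Let $I$ be either $[-1,1]$ or $\{-1,1\}$. In the next lemma, the arguments for $\Lambda=1$ are those of the two counterexamples in [2, §IV].

**Lemma 3.** *Let $\Lambda\ge1$, and consider $\dot\omega=\Lambda u+w$ on $[0,1]$ with $\omega(0)=0$. The seeker chooses $u\in I$ and wins if $\omega(1)=0$. The avoider chooses $w\in[-1,1]$. Then the avoider can win if and only if $\Lambda=1$. If $I=\{-1,1\}$, the seeker can win if and only if $\Lambda>1$.*

*Proof.* Let $\Lambda>1$. Divide $[0,1)$ into consecutive intervals of lengths $h_i=(\Lambda-1)\Lambda^{-i}$, $i\ge1$. If $|\omega|\le\Lambda h_i$ at the start of the $i$th interval, the seeker chooses a $\{-1,1\}$-valued signal on it whose contribution cancels that value. At the end of the interval, $|\omega|\le h_i=\Lambda h_{i+1}$. Hence $\omega(1)=0$. Each piece of the signal is fixed in advance, so this procedure can also be run, interval by interval, against any strategy of the avoider. The avoider therefore cannot win.

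Let $\Lambda=1$. The avoider plays $w\equiv1$ if $\int_0^{1/i}u\ge0$ for infinitely many $i$, and $w\equiv-1$ otherwise. This is non-anticipative. In the first case $\omega$ is nondecreasing and positive at some $1/i$. In the second it is nonincreasing and negative at some $1/i$. So the avoider wins.

Finally let $\Lambda=1$ and $I=\{-1,1\}$. Against $w\equiv0$, any strategy of the seeker gives $\omega(s)\ne0$ for some $s<1$. Switching to $w=\operatorname{sign}\omega(s)$ at time $s$ defeats it. ∎

**Lemma 4.** *Take an elementary game, and designate either player as the seeker. There are a bilinear system, a horizon $T$, a half-space $\mathcal H$ and a vector $e$ with the following properties. One input of the seeker ranges over $I$, and all other inputs range over $[-1,1]$. The seeker wins if the state visits $\mathcal H$. For every $y$:*

*(i) the avoider can win from $(y,e)$ if and only if the avoider can win the elementary game with parameter $y$;*

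*(ii) if $I=\{-1,1\}$, the same holds for the seeker.*

*Proof.* **Step 1: a normal form.** Let $E$ be the set of pairs $(y,x)$ for which the seeker wins the elementary game. A subset of Euclidean space is projective if and only if it is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,\mathbb Z)$ [11, Exercise 37.6]. Take a prenex formula for $E$. Append its parameters, and the number $2\pi$, to $y$. These extra coordinates stay fixed and will become part of $e$.

Replace each quantified variable by a pair in $[-1,1]^2$ standing for its quotient, with division by zero giving $0$. Put $\mathcal R=\{1/(2\pi i)\mid i\in\mathbb N\}$. For each atom "$F\in\mathbb Z$", introduce innermost existential variables $r,r'\in\mathcal R$, and write $\kappa=(1/r-1/r')/(2\pi)$. Add the conjunct $\kappa\le F<\kappa+1$ to the whole quantifier-free part, and replace the atom by $F=\kappa$. Collect the new variables in a vector $r$, and add the conjuncts $r_i>0$.

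The quantifier-free part is now a Boolean combination of rational polynomial inequalities. It is therefore equivalent to $\exists\zeta\,(P_0=0)$, for a rational polynomial $P_0$ and a real vector $\zeta$. Indeed, $F\ge0$ and $F>0$ can be written as $F=\zeta^2$ and $F\zeta^2=1$, disjunctions as products, and conjunctions as sums of squares.

Substitute $\zeta/\rho$ for $\zeta$ and $\eta/\rho$ for $y$ in $P_0$, and clear denominators. We obtain a rational polynomial $P$, not involving $y$, such that

$$(y,x)\in E\iff \mathsf Q_1z_1\cdots\mathsf Q_jz_j\ \exists(r,\rho,\zeta,\eta):\ \ P=0,\ \ \rho y=\eta,\ \ \rho\ne0,\ \ \text{all }r_i\in\mathcal R. \tag{7}$$

Here each $\mathsf Q_i$ is $\exists$ or $\forall$, and all quantified coordinates range over $[-1,1]$. The first three conditions imply that all $r_i>0$.

**Step 2: a game in phases.** We concatenate phases of unit length. Each phase has its own inputs and its own coordinates, which start at zero and move only during that phase.

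The first phase is the elementary system. Next comes one phase for each quantifier block in (7). In it, the derivatives of the quantified coordinates are inputs, belonging to the seeker for $\exists$ and to the avoider for $\forall$.

The next phase uses the standard device of detecting integers with an oscillator. For each $i$, with $u_i$ an input of the seeker, take

$$\dot\alpha_i=u_i,\qquad\ddot\beta_i=\alpha_i-r_i^2,\qquad\dot\varepsilon_i=(r_i^2\alpha_i+\beta_i)^2.$$

Suppose $0<r_i\le1$. Ending with $\varepsilon_i=0$ means that $\beta_i\equiv-r_i^2\alpha_i$. In the time $s\in[0,1]$ of this phase, that happens exactly when $\alpha_i(s)=r_i^2(1-\cos(s/r_i))$, and this motion is admissible. So the seeker can end with $\alpha_i=\varepsilon_i=0$ if and only if $r_i\in\mathcal R$.

The last phase is the system of Lemma 3, with $\Lambda=1+\rho^2$. The seeker wins if, at the end,

$$P=0,\qquad \Delta:=\rho y-\eta=0,\qquad \alpha_i=\varepsilon_i=0\ \text{ for all }i,\qquad \omega=0. \tag{8}$$

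In a game with a terminal condition, a player can win if and only if that player can force the state at a given intermediate time into the set from which they can win the remainder. In one direction, concatenate strategies. In the other, restrict a winning strategy to the first period, and for the second period fix the opponent's past signal.

Apply this principle backwards through the phases. Lemma 3 handles the last phase and contributes the condition $\rho\ne0$. Each intermediate phase is controlled by one player and contributes the corresponding quantifier. By (7), from time $1$ the avoider can win exactly when $(y,x)\notin E$. If $I=\{-1,1\}$, the seeker can win exactly when $(y,x)\in E$. One more application gives (i) and (ii) for the game in phases.

The remaining steps do not change whether either player can win.

**Step 3: removing the phases.** Let $T$ be the number of phases. Add a clock $\tau$, and put $G_i(\tau)=6(\tau-i+1)(i-\tau)$ for $1\le i\le T$. With new inputs $u_i'$ of the seeker, add coordinates starting at zero with

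$$\dot\chi_i=6u_i',\qquad\dot\mu_i=\chi_i,\qquad\dot\nu_i=\chi_i^2(\chi_i-G_i(\tau))^2.$$

Multiply the vector field of phase $i$ by $\chi_i$, and let it act on all of $[0,T]$. Add the conditions $\mu_i=1$ and $\nu_i=0$ to (8).

If $\nu_i(T)=0$, then by continuity $\chi_i$ is identically $0$ or identically $G_i$ on each interval where $G_i\ne0$. The function $G_i$ has integral $1$ over $[i-1,i]$ and is negative outside it. The new conditions thus hold exactly when $\chi_i=\max(G_i,0)$, which the seeker can achieve.

With these $\chi_i$, we recover the game in phases under the time change $s\mapsto\int_0^s\sum_i\chi_i$. This is an increasing homeomorphism of $[0,T]$, and both it and its inverse preserve null sets. With any other $\chi_i$, the seeker loses. Winning strategies of both players therefore transfer in both directions.

We now have an autonomous triangular system started at zero. The seeker wins if $Q=0$ and $\Delta=0$ at time $T$, where $Q$ is a sum of squares of rational polynomials not involving $y$.

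**Step 4: a single inequality.** Add a vector $\lambda$ with $\lambda(0)=0$, whose derivative is a new input of the avoider. Let the seeker win if at some time

$$\Phi:=Q+(T-\tau)^2+\lambda\cdot\Delta\le0.$$

For fixed $y$, there is $C>0$ with $|\dot\Delta|\le C$ on all trajectories, and $\Delta(0)=0$.

The old winning condition implies the new one. So a winning strategy of the seeker remains winning, and a winning strategy of the avoider in the new game gives one in the old game.

An avoider who can win the old game wins the new one by also keeping $\lambda=\Delta/C$. This is non-anticipative, and $\Phi\le0$ then forces $\tau=T$, $Q=0$ and $\Delta=0$.

Finally, take a winning strategy of the seeker in the new game. Against any signal with $\lambda\equiv0$, it achieves $Q=0$ at time $T$. Suppose that it ends with $\Delta(T)=d\ne0$. Choose $0<\delta<T$ with $2C\delta<|d|$, and change $\dot\lambda$ to $d/|d|$ on $[T-\delta,T]$. The state at $T-\delta$ is unchanged, so $|\Delta-d|\le2C\delta$ from then on. Thus $\lambda\cdot\Delta>0$ on $(T-\delta,T]$, and $\Phi>0$ at all times, a contradiction. Hence the strategy, applied with $\lambda\equiv0$, wins the old game.

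**Step 5: linearization.** We use the classical Carleman lifting (see [12]), which is finite for triangular systems. Assign positive integer weights to the coordinates, successively, so that each coordinate has larger weight than every monomial in its derivative. Inputs have weight zero. The derivative of any monomial in the coordinates is then a combination of monomials of smaller weight, with coefficients affine in the inputs.

Take as the new state all monomials up to a sufficiently large weight, including $1$, and their products with each coordinate of $y$. List the original $k$ coordinates of $y$ first, and order the rest by increasing weight. This state satisfies a system of the form (1). Since $\Phi$ is affine in $y$, it is a rational linear function of the new state, and so defines $\mathcal H$. The initial state is $(y,e)$, where $e$ consists of the appended parameters, a $1$, and zeros. ∎

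### D. Conclusion of the proof

*Proof of Theorem 1.* There is an analytic set $U\subseteq(\mathbb R^k\times\mathbb R)\times\mathcal Z$ from which every Borel subset of $\mathbb R^k\times\mathcal Z$ is obtained by fixing the extra real coordinate [11, §26]. Every long-game subset of $\mathbb R^k$ is then a cross-section of $\operatorname{Win}(U)$.

Apply Lemma 2 to $U$. Define $\mathsf O_k$ by Lemma 4(ii), with the disturbance as seeker and $I=\{-1,1\}$. Define $\mathsf T_k$ by Lemma 4(i), with the controller as seeker and $I=[-1,1]$. In both cases $\operatorname{Win}(U)$ is a cross-section of the unsafe set. Thus (a) implies (c) and (d). Each of these implies (b), using the map $y\mapsto(y,e)$.

Suppose that (b) holds. By Lemma 1, $S=\operatorname{Win}(W)$ with $W$ projective. By Lemmas 2 and 4, $S$ is a cross-section of the unsafe set of an obstacle game, whose failure set is closed. Applying Lemma 1 to that game gives $S=\operatorname{Win}(W')$ with $W'$ Borel. This is (a). ∎
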